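# Finite Exact Simplicial Branch-and-Bound over Rational Polytopes with a Problem-Independent Subdivision Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** Locatelli and Thoai showed that simplicial branch-and-bound for concave minimization need not stop under bisection, and restored finiteness by local searches, cuts and changes of the objective function. We show that for rational polytopes none of these is needed, and that the subdivision rule does not have to look at the problem at all. One rule, computable in time polynomial in the dimension and the depth, makes the basic algorithm finite and exact for every concave function over every rational polytope. The depth of the tree, though not its size, is polynomial in the dimension and in the bit length of a single constraint, measured relative to the initial simplex. If a bound on this length is known, all but at most $n$ subdivisions on each branch can be bisections. The same rule gives exact termination at polynomial depth for rational indefinite quadratic programs over polytopes with linear programming bounds. It does so also for dual decomposition of two-stage mixed-integer programs with concave costs and bounded rational constraint sets.

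**Key words:** Concave minimization, Branch-and-bound, Finite termination, Bisection, Lattice basis reduction.

## 1. Introduction

The starting point of this paper is the problem

$$\min\ f(x),\qquad x\in P=\{x\in R^n:\ a_j(x)\ge 0,\ j=1,\dots,m\},\tag{1.1}$$

where the $a_j$ are affine functions with rational coefficients, $P$ is nonempty and bounded, and $f:R^n\to R$ is concave. The optimal value is denoted by $f^*$. No assumption is made on the smoothness of $f$ or on the arithmetic nature of its values.

The simplicial branch-and-bound algorithm [13, 14] converges under bisection, but Locatelli and Thoai [17] proved that it may run forever if an exact solution is required. The finite variants known to us all adapt to the instance. They subdivide at vertices of $P$ [3, 4] or along its constraints [20, 24], or they add local searches, concavity cuts and updates of the objective function [17]. The $\omega$-subdivision, which also depends on the instance, is finite under additional assumptions on the initial simplex [16].

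Other problem classes have required devices of their own. Examples are branching at the incumbent for separable concave programs [22], on the optimality conditions for quadratic programs [6], and on discontinuities for stochastic programs with pure integer recourse [2]. Lattice structure of the optimal solutions is used in [11] to make a decomposition method finite. Without such devices, the simplicial copositivity test [5] may run forever on the boundary of the copositive cone. A positive tolerance is used to stop its recent semidefinite counterpart [1], and also dual decomposition [7] when first-stage variables are continuous.

This suggests that a rule which ignores the instance, as bisection does, can give convergence but not exactness. We show that for rational data this is false. Let $H\ge 2$ bound the constraint coefficients, written as integers in the barycentric coordinates of a rational initial simplex. The main results are the following.

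- There is one subdivision rule, depending only on $n$, under which the basic algorithm solves every instance of (1.1) exactly within depth $O(n^5(n+\log H))$. The bound depends neither on $f$ nor on $m$.
- If the rule is given the number $H$, the depth is $O(n^3(n+\log H))$, and at most $n$ subdivisions on each branch are not bisections. For smooth problems with a unique minimizer, fixed dimension and bounded condition number, this version needs $O(\log H)$ iterations under best-bound selection.
- The first rule also closes the gap exactly, at polynomial depth, for rational quadratic programs over polytopes and for two-stage mixed-integer programs with concave costs and bounded rational constraint sets.

We also prove that bisection and finite-memory rules of Farey type cannot have the first property for $n\ge2$. Every problem-independent rule needs depth $\Omega(n^2\log H/\log(n+1))$ to eliminate all constraints of the given size, and $H^{n-1}/n$ iterations on some instance.

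The bare existence of a finite problem-independent rule is easy to see. One rational hyperplane can be eliminated by finitely many edge subdivisions [20, 24], even at mediants [8], and the rational hyperplanes can be enumerated. However, this argument gives only a depth bound exponential in $n\log H$, and no polynomial bound on the length of the numbers.

To obtain polynomial bounds we use an idea from the point location method of Meyer auf der Heide [19]: hyperplanes with small coefficients that meet a tiny cell have a common point, from which one can project. His method was made uniform, with an NP oracle, in [9]. Our use of basis reduction [15] is close to its use in [10] and in the search for integer relations [12], and the bisection pattern is Maubach's [18]. What has to be added is a construction in which all cells are nested simplices produced by radial subdivisions, the common point lies inside the cell, and the numbers do not grow from one projection to the next.

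Section 2 characterizes the problem-independent rules that are always finite. Section 3 presents the modification of bisection for a known $H$, and Section 4 removes the knowledge of $H$. Section 5 treats Problem (1.1), and Section 6 the other two classes. Logarithms are to base 2.

## 2. Simplicial algorithms with oblivious subdivision rules

We fix an $n$-simplex $S_0=[e_0,\dots,e_n]\supseteq P$ with rational vertices and barycentric coordinates $\lambda_0,\dots,\lambda_n$. Let $p=\sum_i\mu_iv_i$ be a point of a simplex $S=[v_0,\dots,v_n]$ other than a vertex. *Subdividing $S$ at $p$* produces one child for each $i$ with $\mu_i>0$, in which $p$ replaces $v_i$. A *bisection* is a subdivision at the midpoint of an edge. With zero tolerance, the basic scheme reads as follows.

**ALGORITHM 1**

1. Set $UB=+\infty$ and let the list consist of $S_0$.
2. For each new simplex $S=[v_0,\dots,v_n]$ compute
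$$\beta(S)=\min\Big\{\sum_i\mu_if(v_i):\ \sum_i\mu_iv_i\in P,\ \sum_i\mu_i=1,\ \mu\ge0\Big\},\tag{2.2}$$
with $\min\emptyset=+\infty$. If (2.2) is feasible, take a basic optimal solution $\mu$, put $\omega(S)=\sum_i\mu_iv_i$, and set $UB=\min\{UB,f(\omega(S))\}$.
3. Delete all simplices with $\beta(S)\ge UB$. If the list is empty, stop.
4. Select a simplex from the list, replace it by the children given by the subdivision rule, and go to Step 2.

Since $\beta(S)$ is a lower bound for $f$ on $S\cap P$, we have $UB=f^*$ at termination.

A rule is *oblivious* if the subdivision point depends only on $S_0$ and on the path from $S_0$ to the current simplex. Such a rule defines one infinite tree, of which every run explores a part.

An affine function $a$ is *integral* if all $a(e_i)$ are integers, and its *height* is then $\max_i|a(e_i)|$. Every rational affine function has a positive integral multiple, whose log-height is polynomial in the encoding lengths of the function and of $S_0$. We say that $a$ *cuts* $S$ if it takes both positive and negative values on $S$.

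**DEFINITION 1** A simplex is *$H$-resolved* if no integral function of height at most $H$ cuts it. An oblivious rule is *universal* if for every $H$ there is a depth at which all simplices are $H$-resolved.

**PROPOSITION 1** *If a polyhedron is described by inequalities none of which cuts $S$, then it meets $S$ in a face, possibly empty. If this holds for $P$, then Algorithm 1 deletes $S$ as soon as it is generated.*

*Proof.* An inequality $a\ge0$ that does not cut $S$ either holds on all of $S$, or has $a\le 0$ on $S$ and so defines a face. An intersection of faces is a face. If $S\cap P$ is a nonempty face, then $\omega(S)$ is a vertex of $S$, and $UB\le f(\omega(S))=\beta(S)$. □

In particular, if $z\in S$ is the only common zero of some functions that do not cut $S$, then $z$ is a vertex of $S$.

**PROPOSITION 2** *For an oblivious rule the following are equivalent.*

(a) *Algorithm 1 is finite for every concave $f$ and every rational polytope $P\subseteq S_0$.*

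(b) *The rule is universal.*

(c) *For every finite cover of $S_0$ by rational polytopes, there is a depth at which each simplex lies in a member of the cover.*

*Proof.* Proposition 1 shows that (b) implies (a). For the converse, associate with an integral function $a$ that cuts $S_0$ the instance

$$P=S_0\cap\{a\ge0\},\qquad f=\min\{a,0\},\qquad f^*=0.\tag{2.3}$$

A simplex cut by $a$ has an edge with $a(v_i)<0<a(v_j)$. The zero of $a$ on this edge is feasible and has a negative value in (2.2). Hence the simplex is never deleted, and the same holds for its ancestors. So Algorithm 1 cannot stop before it has subdivided every simplex cut by $a$. If (b) fails for some $H$, one of the finitely many functions of height at most $H$ cuts infinitely many simplices, and (a) fails.

Assume (b), and let $S$ be cut by none of the inequalities describing a given cover. Choose a point of $S$ at which none of the nonzero defining functions vanishes. A member of the cover containing this point contains $S$, which proves (c). Finally, (b) follows by applying (c) to the covers $S_0\cap\{a\ge0\}$, $S_0\cap\{a\le0\}$. □

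**REMARK 1** Statement (c) does not involve concavity. Consider any bounding procedure that is monotone under inclusion. If it proves a lower bound on some finite rational simplicial partition of $S_0$, then it proves that bound at a finite depth of every universal rule.

**REMARK 2** Rationality cannot simply be dropped. The tree of an oblivious rule has countably many vertices. If $f$ is strictly concave and a minimizer is not among them, every simplex containing that minimizer has $\beta(S)<f^*$.

For $n=1$ the Stern–Brocot rule, which subdivides at mediants, is universal. Its natural generalizations are the *Farey rules with finite memory*, defined as follows. Each vertex is represented by a nonnegative integer vector $V_i$ proportional to its barycentric coordinates, starting from the unit vectors. Each simplex has one of finitely many states. The state prescribes nonnegative integers $w_i$, and the subdivision point is represented by $\sum_iw_iV_i$. This vector takes the position of the replaced vertex. The state of a child depends only on that position and on the state of the parent.

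**OBSERVATION 1** *A rule that takes its weights $\mu$ from a finite set of rational vectors is not universal. For $n\ge2$, no Farey rule with finite memory is universal.*

*Proof.* By Proposition 1, a universal rule makes every rational point of $S_0$ a vertex. In the first case only finitely many primes occur in the denominators of vertices, so this fails.

Suppose that a Farey rule with finite memory is universal. Let $S$ be a simplex of the tree containing $e_0$, necessarily as its vertex in position 0. Let $\xi_0,\dots,\xi_n$ be the coordinates with respect to its representatives $V_0,\dots,V_n$. At some depth, no descendant of $S$ is cut by the functions $2\xi_i-\xi_j$, $1\le i,j\le n$.

One of these descendants, $S'$, contains the point represented by $V_0+\varepsilon(V_1+\dots+V_n)$ for arbitrarily small $\varepsilon>0$. So $S'$ contains $e_0$, and $2\xi_i\ge\xi_j$ on $S'$. The representatives of its other vertices have nonnegative integer coordinates with $(\xi_1,\dots,\xi_n)\neq0$. Therefore they satisfy $\xi_1,\dots,\xi_n\ge1$.

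Fix one such path from $S$ to $S'$ for each state that occurs, and let $M$ be an integer bound on the coordinates $\xi_0$ involved. Follow these paths repeatedly from $S_0$. For a representative of a vertex other than $e_0$, let $k$ be its entry in position 0 and $u$ the sum of its other entries. After $t$ paths we have $u\ge2^t$, and the $t$-th path increases the largest ratio $k/u$ by at most $M2^{-t}$. Hence $k/u\le M$ throughout. The function $\lambda_0-(M+1)(\lambda_1+\dots+\lambda_n)$ then cuts every simplex of an infinite branch, a contradiction. □

The next observation shows what can be hoped for. It also applies to rules that depend on $H$.

**OBSERVATION 2** *Consider an oblivious rule and a positive integer $H$.*

(i) *If all simplices of depth $d$ are $H$-resolved, then $d\ge \dfrac{n(n+1)\log(H+1)}{2\log(n+1)}$.*

(ii) *Some instance with constraints of height at most $H$ requires at least $H^{n-1}/n$ subdivisions.*

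*Proof.* (i) Put $t_0=1$, and suppose that rationally independent $t_0,\dots,t_{k-1}>0$ have been chosen. The numbers $\sum_{i<k}\alpha_it_i$ with $\alpha_i\in\{0,\dots,H\}$ divide $(0,\infty)$ into $(H+1)^k$ open intervals. In each of them choose a $t_k$ that preserves independence. Normalizing the vectors $(t_0,\dots,t_n)$ gives $(H+1)^{n(n+1)/2}$ points of $S_0$. Any two are strictly separated by a function $\lambda_k-\sum_{i<k}\alpha_i\lambda_i$, so no $H$-resolved simplex contains two of them. There are at most $(n+1)^d$ simplices of depth $d$.

(ii) Consider the $nH$ functions $H\lambda_i-j\lambda_0$ with $1\le i\le n$ and $1\le j\le H$. By (2.3), we may assume that each cuts finitely many simplices. Choosing one $j$ for each $i$ gives $H^n$ distinct interior points as common zeros. For such a point $z$, follow a branch containing $z$ to the first simplex cut by none of its $n$ functions. There $z$ is a vertex, so it is the subdivision point of an earlier simplex of the branch. Thus at least $H^n$ simplices are cut by one of the $nH$ functions. Apply (2.3) to the function that cuts the most. □

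## 3. A modification of bisection

Let $F=[v_0,\dots,v_k]$ be a face of the current simplex, with ordered vertices. For an affine function $a$ on the affine hull of $F$, put

$$a[F]=\big(a(v_0),\ a(v_1)-a(v_0),\ \dots,\ a(v_k)-a(v_{k-1})\big),\qquad \operatorname{var}_F(a)=\sum_{i=1}^k|a(v_i)-a(v_{i-1})|.$$

Two values of $a$ on $F$ differ by at most $\operatorname{var}_F(a)$. Consequently,

$$a\text{ has a zero in }F\quad\Longrightarrow\quad\|a[F]\|_2\le2\operatorname{var}_F(a).\tag{3.4}$$

Deleting a vertex of $F$, and keeping the order of the others, does not increase the variation.

A *sweep* of $F$ consists of $k$ bisections. Start with $(l,h)=(0,k)$. While $l<h$, bisect the edge $[v_l,v_h]$. Increase $l$ by one in the child that loses $v_l$, and decrease $h$ by one in the child that loses $v_h$. On a given branch, let $m_j=(v_l+v_h)/2$ for the pair with $h-l=j$. The sweep replaces $F$ by $F'=[m_0,\dots,m_k]$.

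**OBSERVATION 3** *Up to order and signs, the vectors $2(m_j-m_{j-1})$ are the vectors $v_i-v_{i-1}$. Hence $\operatorname{var}_{F'}(2a)=\operatorname{var}_F(a)$. If $a$ is integer at the vertices of $F$, then $2a$ is integer at the vertices of $F'$.*

*Proof.* The vector $2(m_j-m_{j-1})$ equals $v_l-v_{l+1}$ or $v_h-v_{h-1}$, according to the end at which the index interval shrinks. Each consecutive pair is removed exactly once. Moreover, $2a(m_j)=a(v_l)+a(v_h)$. □

So a hyperplane that keeps cutting the current simplex is always described by a short integer vector. Bisection does not eliminate it, but does not make it more complicated either. We shall keep track of all these short vectors at once by means of a lattice.

We use the following result of [15]. A basis of a lattice of integer vectors can be transformed in polynomial time into a *reduced* basis $b_1,\dots,b_r$, whose Gram–Schmidt vectors $b_i^*$ satisfy

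$$\|b_j\|_2\le2^{(i-1)/2}\|b_i^*\|_2\qquad(1\le j\le i\le r).\tag{3.5}$$

For a positive integer $T$ define

$$R=2^{n+1}T,\qquad \Delta=((n+2)R)^{n+2},\qquad c=c(T)=\lfloor\log(R\Delta)\rfloor+1.\tag{3.6}$$

Then $2^c>R\Delta$ and $c=O(n(n+\log T))$.

The following procedure builds a finite tree below an ordered simplex $S$. After each subdivision it continues separately in each child. It maintains an *active face* $F$ of the current simplex, whose remaining vertices are called *frozen*. It also maintains a lattice $\Lambda$ of affine functions on the affine hull of $F$ that are integer at the vertices of $F$. A function $a$ is identified with the vector $a[F]$.

**ALGORITHM 2** (input: $S$ and $T$)

1. Set $F=S$, and let $\Lambda$ consist of all affine functions that are integer at the vertices of $S$.
2. Compute a reduced basis $b_1,\dots,b_r$ of $\Lambda$. While $r\ge1$ and $\|b_r^*\|_2>2T$, discard $b_r$ and decrease $r$. Let $\Lambda$ be generated by the remaining vectors. If $r=0$ or $F$ is a point, stop.
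3. If $b_1,\dots,b_r$ have no common zero in $F$, perform $c$ successive sweeps of the active face, replace $\Lambda$ by $2^c\Lambda$, and go to Step 2.
4. Otherwise let $p$ be the common zero whose barycentric coordinates in $F$ are lexicographically smallest, and subdivide at $p$. In the child where $p$ replaces $v_i$, freeze $p$, delete $v_i$ from $F$, and restrict $\Lambda$ to the new active face. If $p$ is itself a vertex $v_i$, make the same updates without subdividing. Go to Step 2.

The restriction in Step 4 is injective on $\Lambda$, since a function vanishing at $p$ and on the new face vanishes on the old face. So Step 4 preserves the rank.

By (3.5), every basis vector kept in Step 2 has Euclidean norm at most $2^{n/2+1}T$. Since $\sqrt{n+1}\le2^{n/2}$, its 1-norm is at most $R$. Therefore, after Step 2,

$$\operatorname{var}_F(b_j)\le R\quad\text{and}\quad|b_j|\le R\ \text{ on }F\qquad(j=1,\dots,r).\tag{3.7}$$

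**OBSERVATION 4** *Let $g_1,\dots,g_r$ be affine functions whose values at the vertices of $F$ are integers of modulus at most $R$. Every vertex of the polytope of their common zeros in $F$ has barycentric coordinates with a common denominator at most $\Delta$. If this polytope is empty, then $\max_j|g_j(x)|\ge1/\Delta$ for all $x\in F$.*

*Proof.* An integer matrix of order at most $n+2$ with entries of modulus at most $R$ has determinant of modulus at most $\Delta$. The first claim follows by Cramer's rule. For the second, apply Cramer's rule to an optimal vertex of the linear program $\min\{t:\ -t\le g_j(x)\le t\ \forall j,\ x\in F\}$, written in barycentric coordinates. Its optimal value is positive. □

The next proposition is the central step.

**PROPOSITION 3** *Whenever the sweeps of Step 3 are performed, the following execution of Step 2 decreases the rank of $\Lambda$.*

*Proof.* Let $F$ and $\Lambda$ be the face and the lattice before the sweeps, and let $F'\subseteq F$ be the face after them. Suppose that no vector is discarded. Then $2^c\Lambda$ has a basis $b'_1,\dots,b'_r$ satisfying (3.7) on $F'$, and the functions $g_j=2^{-c}b'_j$ form a basis of $\Lambda$. Fix $w\in F'$. By Observation 3 and (3.6),

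$$\operatorname{var}_F(g_j)=\operatorname{var}_{F'}(b'_j)\le R,\qquad |g_j(w)|\le2^{-c}R<1/\Delta.$$

The values of $g_j$ at the vertices of $F$ are thus integers of modulus less than $R+1$, hence at most $R$. The $g_j$ have no common zero in $F$, because they generate $\Lambda$. Observation 4 gives $\max_j|g_j(w)|\ge1/\Delta$, a contradiction. □

**THEOREM 1** *Algorithm 2 has the following properties.*

(i) *Each branch contains at most $n(n+1)c$ bisections from Step 3 and at most $n$ further subdivisions.*

(ii) *No final simplex is cut by a function $a$ that is integer at the vertices of $S$ and has $\operatorname{var}_S(a)\le T$.*

(iii) *The vertices of each generated simplex have barycentric coordinates in $S$ with a common denominator at most $2^{(2n+1)c}$.*

(iv) *Each branch can be computed, in these coordinates, in time polynomial in $n$ and $\log T$.*

*In particular, for $S=S_0$ and $T=2nH$, all final simplices are $H$-resolved and the depth is $O(n^3(n+\log H))$.*

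*Proof.* (i) The rank starts at $n+1$ and never increases. By Proposition 3, the sweeps of Step 3 are performed at most $n+1$ times. Step 4 lowers the dimension of $F$, so it is performed at most $n$ times.

(ii) Let $s$ be the number of sweeps made so far. We claim that, as long as $a$ cuts the current simplex,

$$a\text{ vanishes at the frozen vertices},\qquad 2^sa\in\Lambda,\qquad\operatorname{var}_F(2^sa)\le T.\tag{3.8}$$

This holds after Step 1, and Step 3 preserves it by Observation 3. Step 4 preserves it because all members of $\Lambda$ vanish at $p$, and deleting a vertex does not increase the variation.

Consider Step 2. Since $a$ cuts the current simplex and vanishes at the frozen vertices, it cuts $F$. By (3.4), $2^sa$ has norm at most $2T$. A lattice vector with a nonzero coefficient on $b_r$ has norm at least $\|b_r^*\|_2$. So $2^sa$ remains in the lattice whenever $b_r$ is discarded. This proves the claim.

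At termination $\Lambda=\{0\}$ or $F$ is a point. In both cases (3.8) would leave at most one vertex with $a\ne0$. Hence $a$ does not cut the final simplex.

(iii) The active vertices arise by sweeps alone, so their denominators divide $2^{(n+1)c}$. By Observation 4, each of the at most $n$ frozen vertices contributes a further factor of at most $\Delta<2^c$.

(iv) By (3.7), the basis has polynomial length after every execution of Step 2. Steps 3 and 4 add at most $c+1$ bits to its entries. A branch therefore requires $O(n)$ basis reductions, polynomially many linear programs and polynomially many midpoints, all with data of polynomial length.

The last statement holds because an integral function of height at most $H$ has variation at most $2nH$ on $S_0$. □

**REMARK 3** By Observation 3, any number of sweeps of $S_0$ may be performed before Algorithm 2 is called, with the same $T=2nH$. One may thus use plain bisection down to any depth and apply the procedure only to the simplices that survive.

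## 4. A universal subdivision rule

We now remove the knowledge of $H$. Define

$$D_0=2,\qquad T_j=2nD_j^2,\qquad D_{j+1}=2^{(2n+1)c(T_j)}D_j.$$

**ALGORITHM 3** In phase 0, apply Algorithm 2 to $S_0$ with parameter $T_0$. In phase $j\ge1$, apply it with parameter $T_j$ to each final simplex of phase $j-1$, with the vertices ordered lexicographically by their barycentric coordinates.

Every call of Algorithm 2 begins with $c$ sweeps, since the initial lattice contains the constant 1 and Step 2 keeps it. So Algorithm 3 defines an infinite tree. In barycentric coordinates this tree depends on $n$ alone.

**THEOREM 2** *The rule given by Algorithm 3 is universal. For every integer $H\ge2$, each branch reaches an $H$-resolved simplex within*

$$O\big(n^5(n+\log H)\big)$$

*subdivisions, of which at most $n(1+\lceil\log\log H\rceil)$ are not bisections. The first $d$ simplices of any branch can be computed, in barycentric coordinates, in time polynomial in $n$ and $d$.*

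*Proof.* By Theorem 1(iii) and induction, the vertices of a simplex $S$ entering phase $j$ have barycentric coordinates in $S_0$ with a common denominator $D\le D_j$. Let $a$ be integral of height at most $D_j$. At the vertices of $S$, the function $Da$ takes integer values of modulus at most $D_j^2$. Hence $\operatorname{var}_S(Da)\le T_j$. By Theorem 1(ii), the final simplices of phase $j$ are $D_j$-resolved.

Put $\ell_j=n+\log D_j$. From (3.6) we get $\ell_j\le c(T_j)=O(n\ell_j)$, and so

$$2\ell_j\le\ell_{j+1}=O(n^2\ell_j).\tag{4.9}$$

Let $J$ be the first index with $D_J\ge H$. Since $\ell_0=n+1$, (4.9) gives $J\le\lceil\log\log H\rceil$ and $\ell_J=O(n^2(n+\log H))$. Phase $j$ adds $O(n^3\ell_j)$ subdivisions to a branch, at most $n$ of which are not bisections. By (4.9), the sum over $j\le J$ is $O(n^3\ell_J)$.

Finally, a simplex in phase $j\ge1$ has depth $d\ge c(T_{j-1})\ge\ell_{j-1}$. Hence $\log T_j=O(n^2d)$, and Theorem 1(iv) gives the time bound. □

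**REMARK 4** An $H$-resolved simplex is not cut by $H\lambda_i-k$ for $k=0,\dots,H$, so each $\lambda_i$ varies on it by at most $1/H$. The rule is therefore exhaustive, and diameters decrease geometrically with the depth.

## 5. Finite exact algorithms for concave minimization

**THEOREM 3** *Let $f$ be concave, and let $P\subseteq S_0$ be described by any number of integral constraints of height at most $H$, where $H\ge 2$. Under any selection rule, Algorithm 1 stops with an exact solution of (1.1). The depth of its tree is*

- *$O(n^5(n+\log H))$ if the subdivisions are those of Algorithm 3;*
- *$O(n^3(n+\log H))$ if they are those of Algorithm 2 with $S=S_0$ and $T=2nH$.*

*Proof.* By Proposition 1, an $H$-resolved simplex is never subdivided. Apply Theorems 2 and 1. □

With depth-first selection, only polynomially many simplices are stored, each of polynomial encoding length. For fixed $n$ the number of iterations is $H^{O(1)}$, whatever $f$ may be. By Observation 2(ii), a power of $H$ cannot be avoided when $n\ge2$.

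The instances behind that lower bound are nonsmooth and degenerate. On well-conditioned smooth problems, exactness costs no more in order of magnitude than running bisection to depth $O(\log H)$. In the next statement we use Euclidean coordinates in which $e_0=0$ and $e_i-e_{i-1}$ is the $i$-th unit vector.

**THEOREM 4** *In the setting of Theorem 3, suppose that $f$ is differentiable, that $f$ and $\nabla f$ are $\kappa$-Lipschitz on $S_0$, and that a minimizer $x^*$ satisfies*

$$f(x)-f^*\ge\|x-x^*\|\qquad\forall\,x\in P.\tag{5.10}$$

*Let Algorithm 1 select a simplex with the smallest bound and use Algorithm 2 with $T=2nH$. Then it stops after at most $C\log H$ iterations, where $C$ depends only on $n$ and $\kappa$.*

A concave function with a unique minimizer on a polytope satisfies (5.10) after multiplication by a constant. Thus $\kappa\ge1$ plays the role of a condition number.

*Proof.* Constants in this proof depend on $n$ and $\kappa$. If $R<3\kappa n$, the whole tree has bounded size. So we assume $R\ge3\kappa n$, which gives

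$$\rho:=\frac{2^{-c}}{\sqrt2\,\Delta}>2\kappa n4^{-c}.\tag{5.11}$$

Every selected simplex has $\beta(S)\le f^*$. Indeed, either $UB=f^*$, or a simplex containing $x^*$ is still in the list. The error of linear interpolation on $S$ is at most $\kappa(\operatorname{diam}S)^2$. By (5.10), a selected simplex therefore satisfies

$$\operatorname{dist}(x^*,S)\le\kappa(\operatorname{diam}S)^2.\tag{5.12}$$

*The first $c$ sweeps.* After $s\le c$ sweeps the vertices lie in $2^{-s}Z^n$, and consecutive vertices differ by $\pm2^{-s}$ times distinct unit vectors. Such a simplex has diameter $\sqrt n\,2^{-s}$ and volume $2^{-sn}/n!$. By (5.12) and a comparison of volumes, $O(1)$ of them are selected. So each sweep accounts for $O(1)$ iterations.

The point $x^*$ is a vertex of $P$, and hence the only common zero of $n$ constraints. By Observation 4, its coordinates have a common denominator at most $\Delta$. The barycentric coordinates of a simplex obtained after $c$ sweeps are affine functions with integer coefficients and gradient norm at most $\sqrt2\,2^c$. Each facet hyperplane therefore contains $x^*$ or is at distance at least $\rho$ from it. By (5.11) and (5.12), only those of these simplices that contain $x^*$ can be selected.

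*The subdivision at $x^*$.* In such a simplex the $n$ constraints above, multiplied by $2^c$, remain in the lattice in Step 2, by (3.4). By Proposition 3 the rank is then exactly $n$, so Step 4 chooses $p=x^*$. The new active face $F$ is a facet at distance at least $\rho$ from $x^*$. If $n=1$, the procedure ends. Otherwise the lattice has full rank on $F$, there is no common zero, and $c$ sweeps of $F$ follow.

*The next $c$ sweeps.* The simplices now have the form $[x^*,G]$ with $G\subseteq F$. We claim that such a simplex is deleted at once if

$$\operatorname{dist}(x^*,G)>2\kappa\operatorname{diam}G.\tag{5.13}$$

Let $y=x^*+t(w-x^*)$ be feasible, with $w\in G$ and $0<t\le1$. Concavity and (5.10) give $\nabla f(x^*)^T(w-x^*)\ge\|w-x^*\|$. Since $\kappa\|w-x^*\|\le\kappa\sqrt n\,2^{-c}\le1/2$, we obtain $f(w)\ge f^*+\|w-x^*\|/2$. By (5.13), $f>f^*$ at all vertices of $G$, so the value of $y$ in (2.2) exceeds $f^*$. Hence $\omega=x^*$ and $\beta=UB=f^*$, which proves the claim.

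After $s$ sweeps of $F$ we have $\operatorname{diam}G\le n2^{-c-s}$, and the $(n-1)$-volume of $G$ is $\Omega(2^{-(c+s)(n-1)})$. So $O(1)$ faces violate (5.13) for each $s$. For $s=c$ none does, by (5.11). The total number of iterations is $O(c)=O(\log H)$. □

## 6. Further problems solved exactly by the same rule

In this section the subdivisions are those of Algorithm 3. In Step 2 of Algorithm 1, the bound (2.2) is replaced by a standard bound for the class at hand, and $UB$ is updated at the feasible vertices of each new simplex.

### 6.1. Indefinite quadratic programs

Let $q$ be any quadratic function with rational coefficients, and let $q^*=\min_Pq$. Let $L$ be the total encoding length of $q$, $P$ and $S_0$. We identify points with their barycentric coordinates in $S_0$, and write $q(x)=B(x,x)$ with a symmetric bilinear form $B$ on $R^{n+1}$. Linearizing the products of the barycentric coordinates of $S$, as in [23], gives the lower bound

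$$\beta(S)=\min\Big\{\sum_{i,j}B(v_i,v_j)X_{ij}:\ X_{ij}=X_{ji}\ge0,\ \sum_{i,j}X_{ij}=1,\ \sum_{i,j}X_{ij}v_i\in P\Big\}.\tag{6.14}$$

**PROPOSITION 4** *There are an integer $H$, with $\log H$ polynomial in $L$, and a minimizer $x^*$ such that every $H$-resolved simplex $S$ has the following properties: $S\cap P$ is a face of $S$; $B(x,y)\ge q^*$ for all $x,y\in S\cap P$; and if $x^*\in S$, then $x^*$ is a vertex of $S$.*

*Proof.* Let $K\subseteq R^{n+1}_+$ be the cone over $P$. It is described by integer linear forms $a_j\ge0$, among which we include the coordinates. Put $B_0(x,y)=B(x,y)-q^*(\sum_ix_i)(\sum_iy_i)$, so that $B_0(x,x)\ge0$ on $K$.

A rational quadratic program over a nonempty polytope has a minimizer of polynomial encoding length [25]. Applying this to each face of $P$ gives an integer $M$, with $\log M$ polynomial in $L$, that bounds the moduli of the coefficients of $B_0$ and the $a_j$ and has the following property. Each nonzero face $G$ of $K$ satisfies one of two conditions:

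(A) $B_0(x,x)\ge\|x\|_1^2/M$ for all $x\in G$;

(B) $G$ contains an integer vector $z\ne0$ with $B_0(z,z)=0$ and $\|z\|_1\le M$.

We claim that if $x,y$ lie in a $k$-dimensional face $G$ and $B_0(x,y)<0$, then some integer form of height at most $(2M^3)^k$ has strictly opposite signs at $x$ and $y$. We use induction on $k$, the case $k=0$ being vacuous.

*Case (A).* Scale $x$ and $y$ to have coordinate sum 1. Then $1/M<B_0(x,x-y)\le M\|x-y\|_1$. For $I=\{i:x_i>y_i\}$ it follows that $2M^2\sum_{i\in I}(x_i-y_i)>1$. Choose an integer $t$ strictly between $2M^2\sum_{I}y_i$ and $2M^2\sum_Ix_i$. The form $2M^2\sum_I\lambda_i-t\sum_i\lambda_i$ separates $x$ and $y$ strictly and has height at most $2M^2$.

*Case (B).* For $w\in K$ and $\varepsilon>0$ we have $B_0(z+\varepsilon w,z+\varepsilon w)\ge0$, and hence $B_0(z,w)\ge0$. The set $J=\{j:a_j(z)>0\}$ is nonempty. The forms $a_i(z)a_j-a_j(z)a_i$ with $i,j\in J$ have height at most $2M^3$, so we may assume that none separates $x$ and $y$ strictly. An index $j\in J$ minimizing $a_j(x+y)/a_j(z)$ then minimizes both $a_j(x)/a_j(z)$ and $a_j(y)/a_j(z)$. The linear map

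$$\pi(w)=a_j(z)\,w-a_j(w)\,z$$

therefore sends $x$ and $y$ into the proper face $G\cap\{a_j=0\}$. Moreover,

$$B_0(\pi x,\pi y)\le B_0\big(\pi x+a_j(x)z,\ \pi y+a_j(y)z\big)=a_j(z)^2B_0(x,y)<0.$$

By induction, a form $g$ of height at most $(2M^3)^{k-1}$ separates $\pi x$ and $\pi y$ strictly. Then $g\circ\pi=a_j(z)g-g(z)a_j$ separates $x$ and $y$ strictly, and its height is at most $2M^2$ times that of $g$. This proves the claim.

Take $H=(2M^3)^{n+1}$. The first property follows from Proposition 1 and the second from the claim. The cone $K$ itself satisfies (B), and we put $x^*=z/\|z\|_1$. This point is the only common zero of the functions $\|z\|_1\lambda_i-z_i$, which have height at most $M$. Proposition 1 gives the third property. □

**THEOREM 5** *Use the bound (6.14), and select a simplex with the smallest bound, breaking ties by smallest depth. Then every rational quadratic program over a nonempty rational polytope $P\subseteq S_0$ is solved exactly by a finite tree of depth polynomial in $L$.*

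*Proof.* Take $H$ and $x^*$ from Proposition 4. By Theorem 2, there is a polynomially bounded $d$ such that all simplices of depth at least $d$ are $H$-resolved. For such a simplex, a feasible $X$ in (6.14) has zero rows at the vertices outside the face $S\cap P$. By symmetry the corresponding columns are zero as well. Hence $\beta(S)\ge q^*$.

Suppose that such a simplex is selected. Then $UB>q^*$, so $x^*$ has not yet appeared as a vertex, and no simplex containing it has been deleted. The list thus contains a simplex with $x^*$ in it, with bound at most $q^*$ and depth less than $d$. That simplex has priority, a contradiction. □

**REMARK 5** Let $P=S_0$ be the standard simplex and $q(x)=x^TAx$ with $A$ rational and symmetric. By Proposition 4, at a polynomial depth one of two things happens. Either some vertex has $v^TAv<0$, or $v_i^TAv_j\ge0$ for all pairs of vertices of every simplex. The copositivity test of [5], run breadth-first with this rule, therefore stops on every rational matrix, including those on the boundary of the copositive cone.

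### 6.2. Two-stage mixed-integer programs

For $k=1,\dots,N$, let $\Pi_k\subseteq S_0\times R^{p_k}$ be a rational polytope. Let $X_k$ consist of the points of $\Pi_k$ at which some specified coordinates are integer, and let $f_k$ be a finite concave function. We consider

$$\min_x\ Q(x)=\sum_{k=1}^NQ_k(x),\qquad Q_k(x)=\min\{f_k(x,y):(x,y)\in X_k\}.\tag{6.15}$$

Both stages may contain continuous and integer variables. The functions $Q_k$ may be discontinuous and may take the value $+\infty$. Dual decomposition [7] uses the Lagrangian bound

$$\beta(S)=\sup\ \sum_{k=1}^N\min\{f_k(x,y)+u_k(x):\ (x,y)\in X_k,\ x\in S\},\tag{6.16}$$

where the supremum is over affine functions $u_k$ with $\sum_ku_k=0$.

**PROPOSITION 5** *Let $\Pi\subseteq R^n\times R^p$ be a polytope. Suppose that the projection onto $R^n$ of each face of $\Pi$ is described by inequalities that do not cut $S$. Then every vertex of $\Pi\cap(S\times R^p)$ projects to a vertex of $S$.*

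*Proof.* Let $(x,y)$ be such a vertex, and let $G$ be the face of $\Pi$ containing it in its relative interior. By Proposition 1, the projection of $G$ meets $S$ in a face $E$. If $x$ is not a vertex of $S$, then $x\pm h\in E$ for some $h\ne0$. Choose points $g_\pm\in G$ projecting to $x\pm h$. For small $\varepsilon>0$, both points $(x,y)\pm\varepsilon(g_+-g_-)$ lie in $G\cap(S\times R^p)$, a contradiction. □

**THEOREM 6** *Suppose that (6.16) and the values of $Q$ at vertices are computed exactly. Under any selection rule, Problem (6.15) is solved exactly by a finite tree. Its depth is polynomial in the encoding lengths of $S_0$ and of the largest $\Pi_k$, independently of $N$ and of the functions $f_k$.*

*Proof.* Fixing the integer coordinates writes $X_k$ as a finite union of polytopes. Since $\Pi_k$ is bounded, the fixed values have polynomial length. We use the polynomial equivalence of facet complexity and vertex complexity [21, Theorem 10.2]. It shows first that the vertices of these polytopes have polynomial length. It then shows that the projections of their faces are described by inequalities of polynomial length each. By Theorem 2, none of these inequalities cuts a simplex $S=[v_0,\dots,v_n]$ of some polynomial depth.

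By Proposition 5, every $(x,y)\in X_k$ with $x=\sum_i\mu_iv_i\in S$ is a convex combination of points of $X_k$ that project to vertices of $S$. The total weight over $v_i$ is $\mu_i$. Concavity gives

$$f_k(x,y)\ge\sum_{i:\ \mu_i>0}\mu_iQ_k(v_i).$$

For a real number $t$, let $g_k$ be the affine function with $g_k(v_i)=\min\{Q_k(v_i),t\}$, and put $g=\sum_kg_k$. Then $f_k(x,y)\ge g_k(x)$ at all the points just considered. The choice $u_k=g/N-g_k$ in (6.16) yields $\beta(S)\ge\min_ig(v_i)$. Letting $t\to\infty$, we obtain $\beta(S)\ge\min_iQ(v_i)\ge UB$. Hence $S$ is deleted as soon as it is generated. □

## 7. Conclusion

For rational polytopes, finiteness of simplicial branch-and-bound can be obtained from the subdivision alone. An oblivious rule is finite on all concave problems exactly when it eventually eliminates every rational hyperplane. Bisection does not do this, and for $n\ge2$ neither does any Farey rule with finite memory. Bisection interrupted by a few subdivisions at points found by basis reduction does, at polynomial depth and with polynomial work per node. The same tree serves for indefinite quadratic programs and for bounded two-stage mixed-integer programs, with no information about optimality conditions or discontinuities.

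Apart from Theorem 4, the polynomial bounds concern the depth of the tree. In the worst case its size grows like a power of $H$ for every oblivious rule in fixed dimension $n\ge2$. No numerical experiments have been made. Two questions remain open: the correct power of $n$ in the depth, and whether the polynomial bounds can be kept when every subdivision point must lie on an edge.
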